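# Convergence to the Optimal Steady State in Retrofitted Network Systems: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Papachristodoulou and Li proved that their retrofitted controller drives a linear network to an optimal steady state. The theorem assumes that the original network is a primal-dual gradient system whose plant matrix has no eigenvalue on the imaginary axis, that the disturbance is constant, and that the steady-state problem is convex, satisfies Slater's condition and has a solution. We give a short proof that follows a single trajectory and uses no invariance principle. The discontinuous multiplier dynamics are handled by differentiating the Lagrangian once. The proof also shows that the gradient structure can be replaced by a block diagonal Lyapunov inequality matched to the controller gain. Finally, for linear systems that have an equilibrium, we derive the same authors' three characterizations of gradient structure from one application of the spectral theorem.**

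***Index Terms*—Distributed control, optimal steady state, primal-dual dynamics, control retrofit, Barbalat's lemma.**

## I. Introduction

The best operating point of a power grid or a communication network depends on disturbances that are rarely known in advance. A controller can find this point online by running a primal-dual gradient algorithm [2], [3]. Zhang, Papachristodoulou and Li [1] showed how to attach such an algorithm to a linear network that already has a controller. Their main result [1, Theorem 1] states that, for a constant disturbance and a class of networks called Class-$\mathcal S'$ with no imaginary plant eigenvalues, the new closed loop converges to a solution of a prescribed convex problem. Strict convexity is not required. This note gives a simpler, complete proof of that theorem.

The argument in [1] is a sketch. It uses two lemmas proved in the thesis [4] and the matrix characterization of Class-$\mathcal S'$, and it ends with LaSalle's principle. The last step needs care, because the projection that keeps the multipliers nonnegative makes the vector field discontinuous. Cherukuri, Mallada and Cortés [5] showed how to treat such fields with an invariance principle for Carathéodory systems. This requires existence and uniqueness of solutions and invariance of limit sets, the latter obtained from continuous dependence on initial data. The closest later results without strict convexity, by Yamashita et al. [6], You and Mallada [7], and You, Liu and Mallada [8], take that route and then identify the largest invariant set. Holding and Lestas [9] instead describe the limiting dynamics through flows of isometries and faces of the constraint set.

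The proof below needs none of this theory. The usual quadratic estimate and Barbalat's lemma show that the unprojected controller variables slow down. The Lagrangian then increases at the rate of the squared speed of the projected multipliers, up to a vanishing error. Since the Lagrangian is bounded, this speed tends to zero along a sequence of times. That produces one optimal limit point, and one is enough.

The individual tools are classical. The quadratic estimate comes from [2], [3] and is the starting point of [1]. Recentering it at a limit point is the device of Opial [10], also used in [7]. Differentiating a saddle function along its own flow goes back at least to Brayton and Moser [11], and is done on the invariant set of an unprojected flow in [12, Proposition 4.1]. The contribution here is to use this derivative on the original projected trajectory, in place of the invariance argument. The linear algebra in Section IV rests on the familiar notions of signature symmetry [13] and symmetrizable matrices [14].

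Section II states the problem, and Section III proves the convergence theorem. Section IV treats the characterizations in [1, Theorems 2 and 3, Corollary 1]. Section V gives two examples concerning the hypotheses, and Section VI concludes.

### A. Notation

Vectors are stacked by $\mathrm{col}(\cdot)$, and $\mathrm{diag}\{\cdot\}$ is a block diagonal matrix. The relations $\succ$ and $\preceq$ apply to symmetric matrices. The projection $(h)^+_\mu$ equals $h$ if $\mu>0$ and $\max(0,h)$ if $\mu=0$. Unlabelled limits are taken as $t\to\infty$.

## II. Problem Setup and Preliminaries

### A. Problem Setup

After stacking its $N$ subsystems, the network of [1] with its built-in controller reads

$$\dot x=Ax+Bu+Cw,\qquad \dot u=Dx+Eu+Fw. \tag{1}$$

Write $\tilde x=\mathrm{col}(x,u)$ and $\tilde A=\begin{bmatrix}A&B\\D&E\end{bmatrix}$. With $h=\mathrm{col}(h_1,\dots,h_N)$, the steady-state problem is

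$$\begin{aligned}\min_{y,u}\ \ &\textstyle\sum_i f_i(y_i)+\sum_i g_i(u_i)\\ \text{s.t.}\ \ &Ay+Bu+Cw=0,\quad Dy+Eu+Fw=0,\quad h(y,u)\le0.\end{aligned} \tag{2}$$

**Assumption 1.** *The disturbance $w$ is constant. The functions $f_i,g_i,h_i$ are convex and continuously differentiable. Problem (2) satisfies Slater's condition and has an optimal solution.*

**Remark 1.** *In [1] the functions are of class $\mathcal C^2$, and the existence of an optimal solution is left implicit. It is no additional restriction, since the conclusion of the theorem cannot hold without it (see Section V).*

Let $p=\mathrm{col}(y,u)$ and $q=\mathrm{col}(\zeta,\lambda,\mu)$ with $\mu\ge0$. The Lagrangian

$$\begin{aligned}L(p,q)={}&\textstyle\sum_i f_i(y_i)+\sum_i g_i(u_i)+\mu^Th(y,u)\\&-\zeta^T(Ay+Bu+Cw)-\lambda^T(Dy+Eu+Fw)\end{aligned}$$

is convex in $p$ and affine in $q$. The controller filters $v=\mathrm{col}(y,u,\zeta,\lambda)$ through an auxiliary state $\hat v$. Put

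$$\begin{gathered}e=v-\hat v,\qquad \beta=Dx+Eu+Fw,\\ G=\mathrm{col}(\nabla_yL,\ \nabla_uL,\ Ay+Bu+Cw,\ Dy+Eu+Fw).\end{gathered}$$

Thus $G$ is $\nabla_vL$ with the signs of its last two blocks reversed. The retrofitted system [1, Eq. (8)], whose neighbor sums are the components of $G$, is

$$\dot x=Ax+Bu+Cw \tag{3a}$$

$$\dot v=\mathrm{col}(0,\beta,0,0)-K(G+Re) \tag{3b}$$

$$\dot{\hat v}=\hat Ke \tag{3c}$$

$$\dot\mu_i=k_i\,(h_i(y,u))^+_{\mu_i},\quad i=1,\dots,N. \tag{3d}$$

Here $\gamma>0$, $k_i>0$, $P_u=\mathrm{diag}\{P_{u_i}\}\succ0$ and $K=\mathrm{diag}\{K_y,\gamma P_u,K_\zeta,K_\lambda\}\succ0$. The positive diagonal matrices $R$ and $\hat K$ collect the gains $K_{e\star}$ and $\hat K_{e\star}$ of [1]. The disturbance-free implementation [1, Eq. (10)] is the same system in other linear coordinates.

A *trajectory* is a locally absolutely continuous function $z=(x,v,\hat v,\mu)$ on $[0,\infty)$, with $\mu\ge0$, that satisfies (3) almost everywhere.

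### B. Preliminaries

The three system classes of [1] are instances of one definition. Split the state of $\dot\chi=M\chi+c$ into $r$ blocks with signs $\sigma_a=\pm1$, and let $\Sigma=\mathrm{diag}\{\sigma_aI\}$. Subscripts $+$ and $-$ denote the subvectors and principal submatrices formed by all blocks of that sign. We call the system a *saddle flow* if

$$M\chi+c=W^{-1}\Sigma\,\nabla\mathcal L(\chi) \tag{4}$$

for some $W=\mathrm{diag}\{W_1,\dots,W_r\}\succ0$ and some $\mathcal L\in\mathcal C^2$ that is concave in $\chi_+$, convex in $\chi_-$, and has a critical point.

- **Class-$\mathcal O$** is the case of one block with sign $+$.
- **Class-$\mathcal S$** is the case of two blocks with signs $+,-$.
- **Class-$\mathcal S'$** is the case of system (1) with blocks $x^{(1)},x^{(2)},u_1,\dots,u_N$ and signs $+,-,\dots,-$, where $x$ is split into $x^{(1)}$ and $x^{(2)}$. Then $W=\mathrm{diag}\{W_x,P_u^{-1}\}$, and this $P_u$ is the gain used in (3b).

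**Lemma 1.** *Suppose that $\dot\chi=M\chi+c$ has an equilibrium. It is a saddle flow with a given block diagonal $W\succ0$ if and only if $\Sigma WM$ is symmetric, $W_+M_+\preceq0$ and $W_-M_-\preceq0$. In that case $WM+M^TW\preceq0$.*

*Proof.* Equation (4) says that $\nabla\mathcal L=\Sigma W(M\chi+c)$. Such an $\mathcal L$ exists exactly when $Q=\Sigma WM$ is symmetric. Its Hessian is then $Q$, and its critical points are the equilibria. The $+$ and $-$ diagonal blocks of $Q$ are $W_+M_+$ and $-W_-M_-$, which gives the equivalence. In $WM+M^TW=\Sigma Q+Q\Sigma$ the mixed blocks cancel, leaving $2\,\mathrm{diag}\{W_+M_+,W_-M_-\}$. □

A saddle flow has an equilibrium by definition. Hence every system in Class-$\mathcal S'$ satisfies

$$W\tilde A+\tilde A^TW\preceq0,\qquad W=\mathrm{diag}\{W_x,P_u^{-1}\}\succ0. \tag{5}$$

We also use two textbook facts [15], whose short proofs are in the Appendix.

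**Lemma 2.** *(a) (Barbalat) If $\phi$ is uniformly continuous on $[0,\infty)$ and $\int_0^t\phi$ has a finite limit, then $\phi\to0$.*

*(b) If $A$ is Hurwitz and $\dot d=Ad+\epsilon$, where $\epsilon$ is continuous and $\epsilon\to0$, then $d\to0$.*

## III. Convergence of the Retrofitted System

Call a state *optimal* if

$$x=y,\quad \hat v=v,\quad G=0,\quad \mu\ge0,\quad h\le0,\quad \mu_ih_i=0\ \ \text{for all } i. \tag{6}$$

The last four conditions are the Karush–Kuhn–Tucker conditions of (2). For a differentiable convex problem satisfying Slater's condition, a point is a solution if and only if it satisfies them with some multipliers [16, Section 5.5.3]. So under Assumption 1 an optimal state $z^*$ exists, and at every optimal state $(x^*,u^*)$ solves (2).

Substitution shows that $\beta=0$ at $z^*$ and that $z^*$ is an equilibrium of (3). Moreover,

$$L(p^*,q)\le L(p^*,q^*)\le L(p,q^*)\quad\text{for all } p \text{ and all } q \text{ with }\mu\ge0. \tag{7}$$

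The left inequality follows from feasibility and $\mu_i^*h_i(p^*)=0$. The right one holds because $p^*$ is a critical point of the convex function $L(\cdot,q^*)$.

In (3d), either $\dot\mu_i=k_ih_i$, or else $\mu_i=\dot\mu_i=0$ and $h_i<0$. In both cases

$$k_ih_i\le\dot\mu_i,\qquad k_i\mu_ih_i=\mu_i\dot\mu_i,\qquad k_ih_i\dot\mu_i=\dot\mu_i^2. \tag{8}$$

**Theorem 1.** *Let Assumption 1 hold, let (1) belong to Class-$\mathcal S'$, and let $A$ have no eigenvalue on the imaginary axis. Then every trajectory of (3) converges to an equilibrium at which $(x,u)$ is an optimal solution of (2). The same is true if membership in Class-$\mathcal S'$ is replaced by (5), for some $W_x\succ0$ and the gain $P_u$ used in (3b).*

*Proof.* It suffices to assume (5). Its leading block is $W_xA+A^TW_x\preceq0$, so $A\xi=s\xi$ implies $\mathrm{Re}(s)\,\xi^HW_x\xi\le0$. As no eigenvalue is imaginary, $A$ is Hurwitz.

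**Step 1): The distance to each optimal state is non-increasing**

Use the norm

$$\|z\|^2=\gamma^{-1}x^TW_xx+v^TK^{-1}v+\hat v^TR\hat K^{-1}\hat v+\textstyle\sum_i\mu_i^2/k_i .$$

Let $z^*$ be any optimal state, and let $\delta$ denote deviation from it. Since $\mathrm{col}(\dot x,\beta)=\tilde A\,\delta\tilde x$ and $\delta v-\delta\hat v=e$, system (3) gives, almost everywhere,

$$\frac12\frac{d}{dt}\|z-z^*\|^2=\gamma^{-1}\delta\tilde x^TW\tilde A\,\delta\tilde x+\Big[-\delta v^TG+\sum_i\frac{\delta\mu_i\,\dot\mu_i}{k_i}\Big]-e^TRe .$$

The first term is non-positive by (5). The first two relations in (8) and $\mu_i^*\ge0$ give $\delta\mu_i\,\dot\mu_i\le k_i\,\delta\mu_i\,h_i$. The bracket is therefore at most

$$-\delta p^T\nabla_pL+\delta q^T\nabla_qL\ \le\ L(p^*,q)-L(p,q^*)\ \le\ 0,$$

by convexity in $p$, affinity in $q$, and (7). Hence

$$\frac12\frac{d}{dt}\|z-z^*\|^2\le-e^TRe. \tag{9}$$

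**Step 2): The equalities $\hat v=v$, $x=y$ and $G=0$ hold in the limit**

By (9), $z$ is bounded and $\int_0^\infty e^TRe\,dt<\infty$. By (3), $\dot z$ is then bounded, so $z$ is Lipschitz. The right sides of (3a)–(3c) are continuous in $z$. These equations therefore hold for all $t$, and $\dot e$ is uniformly continuous.

Lemma 2(a), applied to $e^TRe$, gives $e\to0$. Applied next to $\dot e$, whose integral is $e(t)-e(0)$, it gives $\dot e\to0$. Thus $\dot v=\dot e+\hat Ke\to0$, and (3b) yields

$$KG-\mathrm{col}(0,\beta,0,0)\to0. \tag{10}$$

In particular, $Ay+Bu+Cw\to0$ and $Dy+Eu+Fw\to0$. Since

$$\tfrac{d}{dt}(x-y)=A(x-y)+(Ay+Bu+Cw)-\dot y,$$

Lemma 2(b) gives $x-y\to0$. Then $\beta=D(x-y)+(Dy+Eu+Fw)\to0$, and $G\to0$ by (10).

**Step 3): Some limit point is optimal**

Along the trajectory, $L$ is bounded and Lipschitz in $t$. By the chain rule, Step 2 and the last relation in (8), almost everywhere

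$$\frac{dL}{dt}=(\nabla_vL)^T\dot v+h^T\dot\mu=o(1)+\sum_i\frac{\dot\mu_i^2}{k_i}. \tag{11}$$

If $|\dot\mu|$ were bounded away from zero for almost all large $t$, then $L$ would tend to infinity. So there are times $t_j\to\infty$ at which (3d) holds and $\dot\mu(t_j)\to0$. Pass to a subsequence with $z(t_j)\to\bar z$.

The first two relations in (8) give $h\le0$ and $\mu_ih_i=0$ at $\bar z$. Clearly $\bar\mu\ge0$, and Step 2 gives the rest of (6). Hence $\bar z$ is optimal. By (9) with $z^*=\bar z$, the distance $\|z(t)-\bar z\|$ is non-increasing. It tends to zero along $t_j$, so $z(t)\to\bar z$. □

**Remark 2.** *The proof never constructs a solution from a limit point, so it needs neither uniqueness nor continuous dependence. Existence of trajectories is a separate, standard matter (see [5]). Inequality (9) holds on any interval of existence and rules out finite escape time.*

## IV. LTI Systems as Saddle Flows

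The remaining results of [1] decide when a linear system belongs to one of the three classes. They are not needed for Theorem 1, but they follow quickly from Lemma 1 and the next fact, which replaces the Jordan form argument of [1].

**Lemma 3.** *If $W\succ0$ and $WX$ is symmetric, then $X$ is diagonalizable over $\mathbb R$. Moreover, $WX\preceq0$ if and only if the eigenvalues of $X$ are non-positive.*

*Proof.* The symmetric matrix $W^{-1/2}(WX)W^{-1/2}=W^{1/2}XW^{-1/2}$ is congruent to $WX$ and similar to $X$. Apply the spectral theorem. □

**Theorem 2.** *Fix the blocks and their signs, and suppose that $\dot\chi=M\chi+c$ has an equilibrium. It is a saddle flow if and only if:*

*(i) it is marginally or asymptotically stable;*

*(ii) the eigenvalues of $M_+$ and $M_-$ are real and non-positive;*

*(iii) each diagonal block has a real diagonalization $M_{aa}=J_a\Lambda_aJ_a^{-1}$, and there are $V_a\succ0$ with $V_a\Lambda_a=\Lambda_aV_a$ such that the matrices $W_a=(J_a^{-1})^TV_aJ_a^{-1}$ satisfy*

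$$\sigma_aW_aM_{ab}=\sigma_bM_{ba}^TW_b\qquad(a\ne b). \tag{12}$$

*Condition (i) follows from (ii) and (iii). In a saddle flow, every principal submatrix of $M$ made of whole blocks of one sign is diagonalizable with real non-positive eigenvalues.*

*Proof.* For any real diagonalization of $M_{aa}$, the substitution $V_a=J_a^TW_aJ_a$ preserves positive definiteness and gives $J_a^T(W_aM_{aa})J_a=V_a\Lambda_a$. So the conditions on the $V_a$ in (iii) say exactly that $W\succ0$ and that $\Sigma WM$ is symmetric.

Necessity. By Lemma 1, $\chi^TW\chi$ is non-increasing along $\dot\chi=M\chi$, which gives (i). Apply Lemma 3 to the principal submatrices of $W_\pm M_\pm\preceq0$ made of whole blocks. This gives the last assertion of the theorem, and in particular (ii) and the diagonalizations. Symmetry of $\Sigma WM$ then gives (iii).

Sufficiency. By (iii), $\Sigma WM$ is symmetric, and hence so are $W_\pm M_\pm$. These are negative semi-definite by (ii) and Lemma 3, so Lemma 1 applies. Condition (i) was not used. □

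The three characterizations of [1] are special cases.

- With one block, $V_1=I$ is admissible. Class-$\mathcal O$ thus consists of the marginally or asymptotically stable systems whose matrix is diagonalizable with real eigenvalues. This is [1, Theorem 2].
- With two blocks of signs $+,-$, equation (12) reads $W_1M_{12}+M_{21}^TW_2=0$. This is [1, Theorem 3].
- With the blocks of Class-$\mathcal S'$, equation (12) gives the four families of coupling equations in [1, Corollary 1]. The further spectral conditions listed there follow from the last assertion of Theorem 2.

## V. Two Examples

The first example supports Remark 1. Take the scalar system $\dot x=-x$, $\dot u=0$, with $f=0$, $g(u)=\exp(u)$ and $h\equiv-1$. It lies in Class-$\mathcal S'$ with $\mathcal L=-x^2/2$, and (2) is convex and strictly feasible. However, (2) has no solution to which a trajectory could converge.

The second example shows that (5) is strictly weaker than membership in Class-$\mathcal S'$. Consider the directed ring with $x=\mathrm{col}(x',x'')$ and

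$$\dot x'=-x'+u+w,\qquad \dot x''=x'-x''-w,\qquad \dot u=x''-u .$$

Its steady states form the line $x'=u+w$, $x''=u$. Here $\tilde A=\Pi-I$ for a permutation matrix $\Pi$, so (5) holds with $W=I$. The only eigenvalue of $A$ is $-1$. Theorem 1 therefore applies, with $P_u=1$, to any costs and constraints satisfying Assumption 1.

The ring is not in Class-$\mathcal S'$ for any splitting of $x$. If $x'$ and $x''$ share a block, Theorem 2(iii) fails because $A$ is not diagonalizable. If they do not, (12) fails because exactly one off-diagonal entry of $A$ is zero.

## VI. Conclusion and Future Work

We have proved the convergence theorem of [1] from one distance estimate, two elementary limit facts, and the derivative (11) of the Lagrangian. The gradient structure of the network enters only through (5). The argument gives no convergence rate and does not cover time-varying disturbances. A natural next question is whether quantitative versions of Steps 2 and 3 can address these points.

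## Appendix

*Proof of Lemma 2:* (a) For every $s>0$,

$$|\phi(t)|\le\frac1s\Big|\int_t^{t+s}\phi\,\Big|+\sup_{0\le\tau\le s}|\phi(t+\tau)-\phi(t)|.$$

For small $s$ the second term is small uniformly in $t$. For fixed $s$ the first term tends to zero.

(b) We have $d(t)=\exp(At)\,d(0)+\int_0^t\exp(As)\,\epsilon(t-s)\,ds$. Since $\exp(As)$ decays exponentially and $\epsilon$ is bounded with limit zero, dominated convergence gives $d\to0$. □
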